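\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm, algpseudocode}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\TC}{\mathrm{TC}}

\title{The Price of Independence in \\ Robust Factored Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust factored Markov decision process specifies an ambiguity set for the transition of each sub-state, together with an assumption on how these transitions depend on each other. We show that this assumption decides whether near-optimal planning is tractable. Consider instances with bounded scopes whose marginal ambiguity sets contain norm balls of a fixed positive radius. If the transitions may be arbitrarily correlated, then the globally optimal reward per period can be attained up to any fixed additive error in linear time, uniformly over all discount factors. This holds for a single low-scope reward on any network, and for additive rewards on planar networks and grids with shared signals and resource constraints. No assumption on the value function or on the strength of the interactions is needed. The same problem is PSPACE-complete if the transitions are known to be pairwise independent, and it is EXPTIME-complete if they are known to be independent. Knowledge of independence thus makes planning exponentially harder, unconditionally. We also show that the lift of Liu, Wiesemann and Yue behaves like the independent model: it has the same complexity, and in slowly evolving systems it has asymptotically the same value, uniformly in the number of sub-states and actions.

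\textbf{Keywords:} Factored Markov decision processes; robust Markov decision processes; correlation ambiguity; computational complexity.
\end{abstract}

\section{Introduction}

Factored Markov decision processes (FMDPs) describe a large stochastic system through many sub-states, each of which reacts to a few others \citep{GKPV03}. The description is short, but optimal planning is EXPTIME-hard \citep{Lit97, LWY24}. Guarantees for approximate planning therefore come with further assumptions. Typically, the optimal value function has to be close to the span of given basis functions \citep{dFVR03}, the discount factor has to stay away from one \citep{QWL22}, or the interactions have to be weak \citep{QLWL20}.

When transition probabilities are estimated from data, it is natural to guard against their misspecification. \citet{LWY24} equip each sub-state with a marginal ambiguity set, and they combine these sets in three ways. Their \emph{non-factored} model lets an adversarial nature correlate the sub-states at will. Their \emph{factored} model requires independence. Their \emph{lift}, a conservative substitute for the factored model, lets nature choose the marginals one after another while it observes the outcomes. They compute stationary points of a non-convex approximation, and they show that the three models can have very different values. Two questions remain. Can any of these models be solved efficiently with a guarantee of \emph{global} near-optimality? And is the lift close to the factored model on well-behaved instances, as its authors hope?

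In this paper, we answer both questions. One would expect a robust FMDP to be at least as hard as a nominal one. For the non-factored model, the opposite turns out to be true. The hardness of FMDPs rests on their ability to carry out long computations. A system with unreliable components can do so only by correcting errors, and error correction needs some independence between the errors. The amount of independence granted by the ambiguity set therefore determines how far a decision maker has to look ahead.

Our contributions are the following; see also Table~\ref{tab}.
\begin{enumerate}
\item[\emph{(i)}] We give a linear-time approximation scheme for the non-factored model whose error and running time do not depend on the discount factor (Theorem~\ref{thm:easy}). It covers the maintenance, system administrator and bandit problems of \citet{LWY24} under their norm-ball ambiguity sets.
\item[\emph{(ii)}] We prove that the same task is PSPACE-complete under $k$-wise independence, for every fixed $k \geq 2$, and EXPTIME-complete for the factored model and its lift (Theorem~\ref{thm:hard}).
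\item[\emph{(iii)}] We prove that the gap between the lift and the factored model vanishes as the sub-states become slow, at a rate that is independent of the number of sub-states, the network and the action space (Theorem~\ref{thm:lift}). The non-factored model does not have this property.
\end{enumerate}
These results are theoretical. The constants in Theorem~\ref{thm:easy} are far too large for a direct implementation, the rate in Theorem~\ref{thm:lift} is only logarithmic, and we report no experiments.

\begin{table}[tb]
\centering
\begin{tabular}{l|l}
Dependence between sub-state transitions & Approximating the optimal value \\ \hline
arbitrary (non-factored) & linear time \\
$k$-wise independent, $k \geq 2$ fixed & PSPACE-complete \\
sequential (lift) & EXPTIME-complete \\
independent (factored) & EXPTIME-complete \\ \hline \hline
\end{tabular}
\caption{One class of instances under four dependence assumptions. \label{tab}}
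\end{table}

That unknown correlations can simplify a problem has been observed in static settings, including project scheduling \citep{MN79}, screening \citep{Car17} and influence maximization \citep{CPLN20}; \citet{ADSY12} bound the loss from ignoring correlations. For robust FMDPs, \citet{DSdB11} and \citet{SAP25} study product ambiguity sets through nonlinear programming and convex relaxations, respectively, and \citet{WDLH26} treat dynamically decoupled agents. Recent complexity results for robust MDPs concern explicitly listed state spaces \citep{SP26, ZY26}. We are not aware of an earlier approximation scheme for robust FMDPs that is uniform in the discount factor, or of an earlier separation between the complexities of their dependence models.

Our proofs draw on several known ideas. Total variation ambiguity is known to bound the span of the value function \citep{SLWCGC23}, and Proposition~\ref{prop:horizon} transfers this argument to marginal ambiguity. We truncate the network as in \citet{QWL22} and \citet{LT80}. The resulting weakly coupled problem cannot be handled by fluid relaxations \citep{BZ22}, since adversarial correlation invalidates the law of large numbers; we use a bundling argument instead. The hardness proofs use the redundant circuits of \citet{vN56} and \citet{Pip85}. The lift is a version of the sources of \citet{SV86}. Our analysis of it couples the system to a guide, as in \citet{KS88}, and it uses that conditioning depletes correlation, as in \citet{RT12}. The backlog coupling that combines these two ideas appears to be new.

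Section~\ref{sec:model} defines the models. Sections~\ref{sec:easy} and~\ref{sec:hard} treat ambiguity sets without and with independence, and Section~\ref{sec:lift} studies the lift. All proofs are collected in the e-companion.

\textbf{Notation.} We write $[N] = \{1, \ldots, N\}$ and $u_+ = \max\{u, 0\}$, and $\Delta(\mathcal{X})$ is the set of distributions on a finite set $\mathcal{X}$. Distances between distributions are in total variation, and $\mathrm{dist}$ is the associated Hausdorff distance between sets. The span of a function is $\mathrm{sp}(v) = \max v - \min v$, and $\lVert x \rVert_0$ counts the non-zero entries of $x$. Linear time refers to arithmetic operations.

\section{Robust Factored Markov Decision Processes}\label{sec:model}

A robust FMDP (RFMDP) has a state space $\cS = \prod_{n \in [N]} \cS_n$, a finite action space $\cA$, rewards $r : \cS \times \cA \to [0,1]$, a discount factor $\gamma \in (0,1)$ and non-empty polytopes $\cP_n(s,a) \subseteq \Delta(\cS_n)$, which we call marginal ambiguity sets.

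\begin{defi}[Ambiguity Sets]
For $(s,a) \in \cS \times \cA$, a distribution of the next state $s'$ belongs to
\begin{itemize}
\item $\cP^\NF(s,a)$ if the law of each $s'_n$ lies in $\cP_n(s,a)$;
\item $\cP^{(k)}(s,a)$ if, in addition, any $k$ of the sub-states $s'_n$ are independent;
\item $\cP^\F(s,a)$ if it is a product of distributions from $\cP_1(s,a), \ldots, \cP_N(s,a)$;
\item $\cP^\LL(s,a)$ if the law of each $s'_n$ given $s'_1, \ldots, s'_{n-1}$ lies in $\cP_n(s,a)$ almost surely.
\end{itemize}
\end{defi}

Both $\cP^{(k)}$ and $\cP^\LL$ contain $\cP^\F$ and are contained in $\cP^\NF$. The set $\cP^\LL$ describes the lift of \citet[\S 4]{LWY24}: in the $N$ lifted transitions that make up one period, the original state and action are held in memory, and nature selects the $n$-th marginal after seeing the first $n-1$ updates.

For each of these ambiguity sets $\cP$, the optimal value function $v^\star$ is the unique solution of
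\[
v^\star(s) = \max_{a \in \cA} \Big\{ r(s,a) + \gamma \min_{p \in \cP(s,a)} \E_p [v^\star(s')] \Big\},
\]
and it is the value of the game in which both the decision maker and nature may use the entire history \citep{Iye05, NEG05}. We measure performance by the \emph{reward per period} $V = (1-\gamma) v^\star \in [0,1]$, and we write $V^\NF$, $V^{(k)}$, $V^\F$ and $V^\LL$ accordingly. A policy is \emph{$\epsilon$-optimal} if its worst-case reward per period is at least $V(s) - \epsilon$ from every initial state $s$. The finite-horizon counterparts of $v^\star$ are $v_0 = 0$ and
\[
Q_t(s,a) = r(s,a) + \gamma \min_{p \in \cP(s,a)} \E_p [v_{t-1}(s')], \qquad v_t(s) = \max_{a \in \cA} Q_t(s,a).
\]

\begin{defi}[Local RFMDP]
An RFMDP is \emph{$d$-local} if the following holds.
\begin{enumerate}
\item[\emph{(i)}] We have $\cA = \{ a \in \prod_n \cA_n : \sum_n c_n(a_n) \leq B \}$ with $c_n : \cA_n \to \{0, \ldots, d\}^d$ and $B \in \mathbb{N}_0^d$. Each $\cA_n$ contains an \emph{idle} sub-action with $c_n = 0$, and $|\cS_n|, |\cA_n| \leq d$.
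\item[\emph{(ii)}] Each $\cP_n(s,a)$ depends only on the pairs $(s_m, a_m)$ with $m$ in a \emph{scope} $\Gamma(n) \subseteq [N]$, where $n \in \Gamma(n)$ and $|\Gamma(n)| \leq d$.
\end{enumerate}
Its reward is \emph{focused} if it depends on at most $d$ pairs $(s_m, a_m)$. It is \emph{additive} if $r = N^{-1} \sum_n r_n$, where each $r_n \in [0,1]$ depends only on the pairs in $\Gamma(n)$.
\end{defi}

All data are rational and given as tables, with polytopes listed by their vertices. The \emph{network} of a local RFMDP is the undirected graph that joins each $n$ to the members of $\Gamma(n)$.

\begin{defi}[Separable Networks]
A class of $d$-local RFMDPs is \emph{separable} if each instance has a designated set $\cH$ of at most $d$ \emph{hubs} such that \emph{(i)} every other index lies in at most $d$ scopes and \emph{(ii)} for every fixed $\eta > 0$, one can find in linear time a set $\cU$ with $|\cU| \leq \eta N$ such that deleting $\cH \cup \cU$ from the network leaves components of size at most $\kappa(\eta)$. The function $\kappa$ depends only on the class.
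\end{defi}

Grids of fixed dimension and planar networks of bounded degree are separable \citep{LT80, Goo95}, and they remain so when hubs are added. Hubs may be controlled, and they may be influenced by the rest of the system. Our last assumption says that no transition is known to be impossible.

\begin{defi}[Noise]
An RFMDP is \emph{$\delta$-noisy}, $\delta \in (0,1)$, if for all $n$, $(s,a)$ and $\sigma \in \cS_n$ there is $p_n \in \cP_n(s,a)$ with $p_n(\sigma) \geq \delta$.
\end{defi}

This holds whenever each $\cP_n(s,a)$ contains all distributions within $\infty$-norm distance $\delta$, or $1$-norm distance $2\delta$, of some nominal distribution, which may be deterministic. It also holds for singletons whose probabilities are at least $\delta$.

\begin{ex}[Benchmark Problems]
In the maintenance problem of \citet{LWY24}, machines form a line, each one affects its successor, and a budget limits the repairs per period. The five system administrator networks of that paper are planar and of bounded degree once a central server is declared a hub. In its bandit problem, the shared signal is a hub and the arms are otherwise isolated. All of these problems are local and separable with additive rewards, and they are $\delta$-noisy under norm balls of positive radius.
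\end{ex}

\section{Non-Factored Ambiguity Sets}\label{sec:easy}

We first shorten the horizon (Section~\ref{sec:horizon}) and then shrink the system (Section~\ref{sec:scheme}).

\subsection{Horizon Reduction}\label{sec:horizon}

Suppose that nature wants to move the system to a particular state. Under independence, it may succeed with probability as small as $\delta^N$. With correlations, it does much better.

\begin{prop}[Effective Horizon]\label{prop:horizon}
Consider a $\delta$-noisy RFMDP, and set $\theta = \delta$ for $\cP^\NF$ and $\theta = (2 \lceil N + 1/\delta \rceil)^{-k}$ for $\cP^{(k)}$. Then $\mathrm{sp}(v^\star) \leq 1/\theta$, and the following holds for all $T \in \mathbb{N}$.
\begin{enumerate}
\item[\emph{(i)}] We have $\big| V(s) - \frac{1-\gamma}{1-\gamma^T} v_T(s) \big| \leq \frac{1}{\theta T}$ for all $s \in \cS$.
\item[\emph{(ii)}] If $Q_t(s, \pi_t(s)) \geq v_t(s) - e$ for all $s \in \cS$ and $t \in [T]$, then the policy that applies $\pi_T, \ldots, \pi_1$ cyclically is $(Te + \frac{1}{\theta T})$-optimal.
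\end{enumerate}
\end{prop}

The proposition makes no claim that the system mixes, since nature need not use its ability to reset the state. The threat of a reset suffices.

\subsection{Approximation Scheme}\label{sec:scheme}

Over $T$ periods, influence travels along at most $T$ edges. We can therefore cut a separable network into small \emph{clusters} and a small \emph{core} around the hubs. The clusters still compete for resources, and nature can make them all demand resources at once. Algorithm~\ref{alg} merges similar clusters into a bounded number of \emph{bundles} that act and move in lockstep. Neither player loses much from this restriction.

\begin{algorithm}[tb]
\caption{Approximation Scheme for Non-Factored Ambiguity Sets} \label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} A $\delta$-noisy local RFMDP and a tolerance $\epsilon > 0$. Set $T = \lceil 2 / (\epsilon \delta) \rceil$.
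\State \textbf{Prune:} Split the network into core and clusters, and drop the rewards near the cuts.
\State \textbf{Round:} Round rewards and marginal ambiguity sets, so that few types of clusters remain.
\For{periods $u = 0, 1, \ldots$}
\State \textbf{Bundle:} Group clusters of equal type and state into bundles of equal size.
\State \textbf{Solve:} Solve the RFMDP with one cluster per bundle over $T - (u \bmod T)$ periods.
\State Apply its first action to the core and to all clusters of each bundle; idle elsewhere.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}[Finite Horizons]\label{prop:finite}
Fix $T \in \mathbb{N}$, $\epsilon' > 0$ and a class of $d$-local RFMDPs that either has focused rewards, or is separable and has additive rewards. Under $\cP^\NF$, given $t \in [T]$ and $s \in \cS$, one can compute in linear time a number $\hat{v}$ and an action $a \in \cA$ with $|\hat{v} - v_t(s)| \leq \epsilon'$ and $Q_t(s,a) \geq v_t(s) - 2\epsilon'$.
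\end{prop}

The proof specifies the parameters of Algorithm~\ref{alg}. Together, the two propositions give our first main result.

\begin{thm}[Tractability without Independence]\label{thm:easy}
Fix $\epsilon, \delta > 0$ and a class of $\delta$-noisy $d$-local RFMDPs that either has focused rewards, or is separable and has additive rewards. Under $\cP^\NF$, the value $V^\NF(s)$ of any state can be computed to within $\epsilon$ in linear time, and Algorithm~\ref{alg} implements an $\epsilon$-optimal policy in linear time per decision. The constants in the running time do not depend on the discount factor or on the budgets.
\end{thm}

The guarantee is relative to all history-dependent policies, and the resource constraints hold in every period. The error is additive on the scale of the one-period reward. The policy guarantee is thus informative when actions have an effect on that scale, for example when budgets grow with $N$ or when hubs are controlled.

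\begin{rem}[Role of the Assumptions]
Without noise, the problem is EXPTIME-hard. To see this, use the construction in the proof of Theorem~\ref{thm:hard} with one fault-free sub-state per bit and the output bit as the reward; only one sub-state is then random, so all ambiguity sets coincide. Without separability, an additive reward can equal the fraction of edges of a cubic graph that are cut by the sub-actions. This rules out an approximation scheme unless $P = NP$ \citep{AK00}.
\end{rem}

\section{Ambiguity Sets with Independence}\label{sec:hard}

We now keep the class of instances and shrink the ambiguity set. The \emph{gap problem} asks whether $V(s) \leq 0.1$ or $V(s) \geq 0.9$, given that one of the two holds.

\begin{thm}[Complexity with Independence]\label{thm:hard}
Let $\delta = 1/40$, and let $d$ be a sufficiently large constant. For $\delta$-noisy $d$-local RFMDPs with focused rewards, the gap problem is
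\begin{enumerate}
\item[\emph{(i)}] PSPACE-complete under $\cP^{(k)}$, for every fixed $k \geq 2$;
\item[\emph{(ii)}] EXPTIME-complete under $\cP^\F$ and under $\cP^\LL$;
\item[\emph{(iii)}] PSPACE-hard under $\cP^\F$ if all marginal ambiguity sets are singletons.
\end{enumerate}
The hard instances have binary sub-states and at most two actions, and in (i) and (ii) their marginal ambiguity sets are norm balls. The three statements also hold for a separable class with additive rewards. The upper bounds hold for approximating $V(s)$ to any fixed accuracy.
\end{thm}

By the time hierarchy theorem, statement~\emph{(ii)} implies that for some $c > 0$, every deterministic algorithm needs time $2^{L^c}$ on infinitely many inputs of length $L$. On the very same inputs, the non-factored problem is solved in linear time. This separation does not rest on any unproven hypothesis. Statement~\emph{(iii)} concerns nominal FMDPs, so guarding against correlations is easier than ignoring them, unless $\text{P} = \text{PSPACE}$. Statement~\emph{(i)} shows that tractability is lost as soon as pairwise independence is imposed.

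The lift is formally a non-factored RFMDP. This does not contradict Theorem~\ref{thm:easy}, because its timer and memory are free of noise.

The hard instances contain expander graphs, and their separable versions are obtained by padding. We do not prove hardness for planar networks or grids. The reliable cellular automata of \citet{GR88} and \citet{Gac01} suggest that statement~\emph{(ii)} extends to such networks; we leave this and the corresponding question for statement~\emph{(i)} open.

\section{Tightness of the Lift}\label{sec:lift}

We always have $V^\NF \leq V^\LL \leq V^\F$, and either gap can be almost maximal \citep[Theorem~8]{LWY24}. In those examples, every sub-state is redrawn in every period. In maintenance applications, by contrast, a machine rarely changes its condition between two inspections. We show that such slowness closes the second gap.

Identify each $\cS_n$ with a cyclic group, and let $\cD_n(s,a)$ be the set of laws of the increment $s'_n - s_n$ under $\cP_n(s,a)$.

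\begin{defi}[Slow RFMDP]
An RFMDP is \emph{$h$-slow with influence $\beta$} if every law in every $\cD_n(s,a)$ puts mass at most $h$ on non-zero increments, and if for all $a \in \cA$ and all states $s, \hat{s}$ that differ in one sub-state,
\[
\sum_{n \in [N]} \mathrm{dist} \big( \cD_n(s,a), \cD_n(\hat{s},a) \big) \leq \beta h
\qquad \text{and} \qquad
|r(s,a) - r(\hat{s},a)| \leq \beta / N.
\]
\end{defi}

The two inequalities follow from the first requirement if rewards are additive and each index lies in at most $\beta$ scopes. They also allow for dense networks with weak links. The action space is arbitrary, and no noise is required.

\begin{thm}[Asymptotic Exactness of the Lift]\label{thm:lift}
Consider an $h$-slow RFMDP with influence $\beta$, where $h \leq 1/2$, $|\cS_n| \leq d$ for all $n$, and $1 - \gamma \geq h / \Lambda$. For all $s \in \cS$ and $\tau > 0$,
\[
0 \;\leq\; V^\F(s) - V^\LL(s) \;\leq\; \frac{20 \, d \beta \, e^{(\beta + 2)\tau}}{\ln (1/h)} + e^{-\tau / \Lambda}.
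\]
Hence, for fixed $d$, $\beta$ and $\Lambda$, the gap tends to zero as $h \to 0$, uniformly over all such instances.
\end{thm}

Here $\Lambda$ bounds the expected number of changes of a sub-state over the horizon $1/(1-\gamma)$. Since $\cP^\F \subseteq \cP^\LL$, the theorem also bounds the suboptimality of an optimal lifted policy in the factored model. For $N \ll 1/h$, convergence is unsurprising, as two sub-states rarely change together. The content of the theorem lies in the regime $N \gg 1/h$, where nature observes many changes within each period and can react to all of them. We do not know whether the logarithmic rate can be improved.

\begin{ex}[Common Shocks]
Arrange binary sub-states in pairs, let each flip with probability exactly $h$, and let the reward be the fraction of pairs that disagree. Set $\gamma = 1 - h$ and start from the all-zero state. Then $V^\NF = 0$, since nature can flip both members of each pair together. Under $\cP^\F = \cP^\LL$, a pair disagrees in period $t$ with probability $(1 - (1-2h)^{2t})/2$, so that $V^\F = V^\LL \to 2/5$ as $h \to 0$.
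\end{ex}

\newpage
\section*{E-Companion: Proofs}

We repeatedly use the following \emph{local correction}. Let a random state have marginals $p_n$, and let $\tilde{p}_n$ be at distance $\eta_n$ from $p_n$. A maximal coupling yields a Markov kernel that maps $p_n$ to $\tilde{p}_n$ and changes its input with probability $\eta_n$. Applying these kernels independently across $n$ gives a state with marginals $\tilde{p}_n$. This preserves $k$-wise independence as well as full independence.

\medskip
\noindent \textbf{Proof of Proposition~\ref{prop:horizon}.}
Let $s^\circ$ minimize $v^\star$, fix $(s,a)$, and choose $p_n \in \cP_n(s,a)$ with $p_n(s^\circ_n) \geq \delta$. We first construct $p \in \cP(s,a)$ with $p(s^\circ) \geq \theta$.

For $\cP^\NF$, write $p_n$ as a mixture of the point mass at $s^\circ_n$, with weight $\delta$, and a distribution $q_n$. Move to $s^\circ$ with probability $\delta$, and draw from $\prod_n q_n$ otherwise. For $\cP^{(k)}$, choose a prime $P$ between $\lceil N + 1/\delta \rceil$ and twice that number, and decompose $p_n$ in the same way with weight $1/P$. Let $f$ be a uniformly random polynomial of degree less than $k$ over $\mathbb{F}_P$. Its values $f(1), \ldots, f(N)$ are uniform and $k$-wise independent \citep{Jof74}. Set $s'_n = s^\circ_n$ if $f(n) = 0$, and draw $s'_n$ independently from $q_n$ otherwise. The resulting law is in $\cP^{(k)}(s,a)$, and $f \equiv 0$ has probability $P^{-k} \geq \theta$.

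It follows that $\max v^\star \leq 1 + \gamma [\theta \min v^\star + (1-\theta) \max v^\star]$. Subtracting $\min v^\star \geq \gamma \min v^\star$ gives $\mathrm{sp}(v^\star) \leq 1 + (1-\theta) \, \mathrm{sp}(v^\star)$, that is, $\mathrm{sp}(v^\star) \leq 1/\theta$.

As for \emph{(i)}, applying the Bellman operator $T$ times to $\min v^\star \leq v^\star \leq \max v^\star$ yields
\begin{equation}\label{eq:sandwich}
v_T + \gamma^T \min v^\star \;\leq\; v^\star \;\leq\; v_T + \gamma^T \max v^\star.
\end{equation}
Hence $|(1 - \gamma^T) v^\star(s) - v_T(s)| \leq \gamma^T / \theta$. The claim follows since $(1-\gamma) \gamma^T / (1 - \gamma^T) = \gamma^T / \sum_{t < T} \gamma^t \leq 1/T$.

As for \emph{(ii)}, let $G v$ be the worst-case value of applying $\pi_T, \ldots, \pi_1$ with terminal value $v$. The operator $G$ is monotone, it satisfies $G(v + c) = Gv + \gamma^T c$ for constants $c$, and its fixed point is the worst-case value of the cyclic policy. Induction over the $T$ stages gives $G 0 \geq v_T - Te$. By~\eqref{eq:sandwich},
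\[
G v^\star \;\geq\; v_T - Te + \gamma^T \min v^\star \;\geq\; v^\star - Te - \gamma^T / \theta.
\]
The fixed point is therefore at least $v^\star - (Te + \gamma^T/\theta)/(1 - \gamma^T)$. Multiply by $1 - \gamma$.
\qed

\medskip
For $R \subseteq [N]$, let $\Gamma(R) = \bigcup_{n \in R} \Gamma(n)$, and let $\Gamma^t$ be the $t$-th iterate of this map.

\begin{lem}\label{lem:cone}
Suppose that $r$ depends only on the pairs $(s_m, a_m)$ with $m \in \Gamma(R)$. Under $\cP^\NF$, the function $Q_t$ then depends only on the pairs in $\Gamma^t(R)$. It is unchanged if the sets $\cP_n$ with $n \notin \Gamma^{t-1}(R)$ are replaced by other non-empty sets.
\end{lem}

\noindent \textbf{Proof.}
The case $t = 1$ is clear. If the claim holds for $t - 1$, then $v_{t-1}$ depends only on the sub-states in $I = \Gamma^{t-1}(R)$, because $\cA$ does not depend on the state. The projections of the members of $\cP^\NF(s,a)$ onto $I$ are exactly the laws with marginals in $\cP_n(s,a)$, $n \in I$, since any such law can be extended by independent sub-states. Thus $Q_t$ involves only these marginal sets, which depend only on the pairs in $\Gamma(I)$.
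\qed

\medskip
\noindent \textbf{Proof of Proposition~\ref{prop:finite}.}
We first treat separable classes, using parameters $\eta, \eta', \eta'' > 0$ that are chosen at the end. We regard $Q_t(s, \cdot)$ as defined on all of $\prod_n \cA_n$. All bounds below hold for every $t \leq T$.

\emph{Pruning.} Compute $\cU$ for the parameter $\eta$, and write $\kappa = \kappa(\eta)$. The core is $\cK = \Gamma^T(\cH)$, so $|\cK| \leq d^{T+1}$. The clusters are the components of the network after deleting $\cK \cup \cU$, together with the singletons in $\cU \setminus \cK$. Each has at most $\kappa$ members. Call $n$ \emph{intact} if $n \in \cK$ and $\Gamma(n) \subseteq \cK$, or if $n$ lies in a cluster $C$ and $\Gamma(n) \subseteq C \cup \cH$. A \emph{chain} of length $j$ from $n$ is a sequence $n = n_0, \ldots, n_j$ with $n_{i+1} \in \Gamma(n_i)$. Call $n \notin \cH$ \emph{good} if no hub-free chain of length at most $T$ from $n$ ends in $\cK \cup \cU$. Every non-hub lies in at most $d$ scopes, including its own, so at most $|\cK \cup \cU| \, d^T$ indices are not good.

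Let $m$ end a chain of length at most $T-1$ from a good index. If the chain meets a hub, then $\Gamma(m) \subseteq \cK$. If it does not, then no non-hub in $\Gamma(m)$ lies in $\cK \cup \cU$, so all of them lie in the cluster of $m$. In both cases $m$ is intact.

Now delete $r_n$ for every $n$ that is not good. This changes $Q_t$ by at most
\[
E_1 = T d^T (\eta + d^{T+1} / N).
\]
Next, give every index that is not intact the scope $\{n\}$ and a constant point mass as its marginal set. By Lemma~\ref{lem:cone}, this does not change $Q_t$. In the resulting instance, the core evolves on its own. The marginal sets and the reward of a cluster depend only on that cluster and the core, and its reward lies in $[0, \kappa/N]$.

Deleting the reward of one cluster lowers $Q_t$ by an amount between $0$ and $\ell = T \kappa / N$. By Lemma~\ref{lem:cone}, it also makes $Q_t$ independent of that cluster. Consequently,
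\begin{equation}\label{eq:lip}
\text{changing the state and action of one cluster changes $Q_t$ and $v_t$ by at most $\ell$.}
\end{equation}
The same argument applies to the rounded and fine instances below.

\emph{Rounding.} Round all values of the $r_n$ and all vertices of the marginal sets to finite grids, with error at most $\eta'$. Corresponding marginal sets are then within distance $\eta'$. A local correction turns a law that is feasible for either instance into one that is feasible for the other, and it changes each sub-state with probability at most $\eta'$. By~\eqref{eq:lip} and $0 \leq v_{t-1} \leq T$, this changes the expectation of $v_{t-1}$ by at most $\eta'(N \ell + |\cK| T)$. By induction, rounding changes $Q_t$ by at most
\[
E_2 = T \eta' (1 + T \kappa + T |\cK|).
\]
Two clusters have the same \emph{type} if their rounded tables and resource consumptions agree up to relabeling their members. The functions $Q_t$ and the set $\cA$ are invariant under permutations of clusters of equal type. There is a constant $D$, depending only on $d$, $\kappa$ and $\eta'$, that bounds both the number of (type, state) pairs and the number of actions of a cluster.

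\emph{Bundling.} Let $g = \lceil \eta'' N \rceil$. Given $s$, partition the clusters of each (type, state) pair into bundles of size $g$. At most $Dg$ clusters are left over. We delete their rewards, which changes $Q_t$ by at most $E_3 = D g \ell$. It is then optimal to keep them idle, and we remove them. Call the result the \emph{fine} instance. The \emph{coarse} instance consists of the core and one cluster per bundle, with reward and resource consumption multiplied by $g$. We identify its states and actions with the fine states and actions that are constant on bundles. Using the superscripts f and c, we claim that on these states and actions,
\begin{equation}\label{eq:bundle}
|Q^\mathrm{f}_t - Q^\mathrm{c}_t| \leq e_t \quad \text{and} \quad |v^\mathrm{f}_t - v^\mathrm{c}_t| \leq e_t, \qquad \text{where } e_t = t D^3 g \ell.
\end{equation}
Assume the second bound for $t-1$, and fix a coarse state and action. Every coarse transition law is feasible in the fine instance if the clusters of each bundle move in lockstep. Hence $Q^\mathrm{f}_t \leq Q^\mathrm{c}_t + e_{t-1}$.

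For the reverse bound, draw a next state from an optimal fine transition law. Divide the clusters into at most $D^2$ groups of equal type, state and action. Each group is a union of bundles. Within a group, number the possible next states of a cluster, and let $S_j$ count the clusters that move to one of the first $j$ of them. Draw $u$ uniformly from $[0,1)$, and set $\tilde{S}_j = g \lfloor S_j / g + u \rfloor$. The numbers $\tilde{S}_j - \tilde{S}_{j-1}$ are non-negative multiples of $g$ that sum to the size of the group. Each differs from $S_j - S_{j-1}$ by less than $g$ and has the same expectation. Assign the bundles of the group uniformly at random to next states according to these numbers, and keep the next state of the core.

The next state of each bundle is then distributed as the average of the laws of the clusters in its group. These clusters share their marginal sets, which are convex. We have thus constructed a feasible coarse transition law. Up to permutations within groups, the fine and the coarse next state differ in at most $D^3 g$ clusters. By~\eqref{eq:lip}, $Q^\mathrm{c}_t \leq Q^\mathrm{f}_t + D^3 g \ell + e_{t-1}$.

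Every feasible coarse action is feasible in the fine instance, so $v^\mathrm{c}_t \leq v^\mathrm{f}_t + e_t$. Conversely, take an optimal fine action at a coarse state. For each type, state and non-idle action, make fewer than $g$ clusters idle so that a multiple of $g$ remains. This preserves feasibility and changes at most $D^2 g$ clusters. After a permutation, the action is constant on bundles. By~\eqref{eq:lip}, $v^\mathrm{f}_t \leq v^\mathrm{c}_t + e_{t-1} + D^2 g \ell$. This proves~\eqref{eq:bundle}.

\emph{Conclusion.} For $N \geq 1/\eta''$ we have $g \ell \leq 2 \eta'' T \kappa$. Choose first $\eta$, then $\eta'$, then $\eta''$, and finally a constant $N_0$, such that $E_1 + E_2 + E_3 + e_T \leq \epsilon'$ for all $N \geq N_0$. The coarse instance has at most $1/\eta''$ clusters and boundedly many vertices per marginal set. Dynamic programming solves it in a bounded number of operations, with each linear program solved by enumerating its bases. We return its value and its optimal first action, which have the claimed accuracy. All other steps take linear time.

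If $N < N_0$, we round and solve the instance directly. If the reward is focused on an index set $R$, then Lemma~\ref{lem:cone} lets us replace the marginal sets outside $\Gamma^{T-1}(R)$ by constant point masses. We can then keep all indices outside $\Gamma^T(R)$ idle and discard them, after which we again round and solve directly. In both cases, the rounding error is at most $T \eta' (1 + T N')$, where the number $N'$ of remaining sub-states is bounded. A sufficiently small $\eta'$ completes the proof.
\qed

\medskip
\noindent \textbf{Proof of Theorem~\ref{thm:easy}.}
Apply Proposition~\ref{prop:finite} with $T = \lceil 2/(\epsilon \delta) \rceil$ and $\epsilon' = \epsilon / (4T)$, and then Proposition~\ref{prop:horizon} with $\theta = \delta$ and $e = 2 \epsilon'$.
\qed

\medskip
\noindent \textbf{Proof of Theorem~\ref{thm:hard}.}
\emph{Upper bounds.} Under $\cP^\F$, nature's objective is multilinear, so it is minimized by a product of vertices. Under $\cP^\LL$, it is minimized by backward recursion over $n = N, \ldots, 1$. In both cases, one Bellman update takes exponential time. Exponentially many updates, rounded to polynomially many bits, suffice because $1/(1-\gamma)$ is at most exponential.

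Under $\cP^{(k)}$, Proposition~\ref{prop:horizon} reduces the problem to approximating $v_T(s)$ for a polynomial $T$. To evaluate $v_t(s)$, enumerate all actions, and enumerate all marginals that are convex combinations of vertices with weights on an exponentially fine grid. By local correction, this restriction of the marginals causes an exponentially small error. For fixed marginals, nature solves a linear program with at most $(Nd)^k$ equality constraints, which has an optimal solution supported on at most $(Nd)^k$ states. Enumerate these supports, evaluate $v_{t-1}$ on each of them recursively to polynomially many bits, and solve the restricted program. The recursion has depth $T$ and uses polynomial space.

\emph{A game.} Alternating polynomial time equals PSPACE, and alternating polynomial space equals EXPTIME \citep{CKS81}. Fix a one-tape alternating machine with binary branching for a complete language of the respective class, and assume that its first step is deterministic. Encode each tape cell, together with the head state if present, by a constant number of bits. For a given input, we obtain configurations $x \in \{0,1\}^W$, with $W$ polynomial, and an update $x^{t+1} = G(x^t, a^t, z^t)$. The bit $a^t$ resolves existential choices, and the bit $z^t$ resolves universal ones. For a constant $D$, each component $G_w$ reads at most $D$ bits of $x$, and each bit of $x$ is read by at most $D$ components.

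We arrange that $x_1$ switches permanently from $0$ to $1$ when the machine accepts, and that all branches halt within $H$ steps. Here $H$ is polynomial for statement~\emph{(i)} and exponential for statement~\emph{(ii)}. We may assume that $H$ exceeds $W$ and any given constant. On accepted inputs, the player who chooses $a$ can force $x_1^H = 1$. On rejected inputs, the player who chooses $z$ can keep $x_1 = 0$ forever.

\emph{Expanders.} For every square number $m$, there is an explicit $8$-regular multigraph on $m$ vertices whose non-trivial eigenvalues are at most $5\sqrt{2} < 8$ in absolute value \citep[\S 8]{HLW06}. Take a fixed power of it whose normalized adjacency matrix $A$ has non-trivial eigenvalues $\lambda$ with $\lambda^2 \leq 1/(128 D)$. If a vertex set $E$ has $|E| \leq m/10$, then $\lVert A \mathbf{1}_E - (|E|/m) \mathbf{1} \rVert_2^2 \leq m / (1280 D)$. A vertex with at least half of its neighbors in $E$ contributes at least $0.16$ to this sum. Hence
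\begin{equation}\label{eq:exp}
\text{at most $m / (200 D)$ vertices have at least half of their neighbors in $E$.}
\end{equation}
For a block of $m$ bits, \emph{reading $i$} denotes the majority of the bits at the neighbors of vertex $i$.

\emph{The instance.} Let $m > 4^7$ be a power of $4$. There is one block of $m$ binary sub-states for each $w \in [W]$, initially all equal to $x^0_w$. One further sub-state holds $z$ and carries the only non-trivial sub-action $a \in \{0,1\}$. Its marginal set is the whole simplex. The nominal next value of the $i$-th sub-state of block $w$ is $G_w$, evaluated at $a$, $z$ and reading $i$ of each input block.

To block $1$ we attach a \emph{funnel} of $J$ further blocks, of sizes $m/4, m/16, \ldots, 4^7$ and initially zero. The nominal next value of the $i$-th sub-state of a funnel block is reading $i$ of the preceding block. Every sub-state of every block may deviate from its nominal value with any probability in $[0, \delta]$; we call a deviation a \emph{fault}. The reward is the majority of the last funnel block, and $\gamma = 1 - 1/(200H)$. This instance is $\delta$-noisy and $d$-local for a constant $d$, and its reward is focused.

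On a rejected input, nature causes no faults and plays the winning strategy for $z$. These transitions are deterministic and thus belong to every ambiguity set. Hence $V(s) = 0$.

On an accepted input, the decision maker computes the ideal configuration $x^t$ from the history of $a$ and $z$ and plays the winning strategy. A \emph{burst} is a transition in which more than $2 \delta m' = m'/20$ sub-states of a block of size $m'$ are faulty. Given any history, a burst in a given block has probability at most $40/m'$ under $\cP^{(k)}$, $k \geq 2$, by Chebyshev's inequality. Under $\cP^\LL \supseteq \cP^\F$, the number of faults is stochastically dominated by a binomial variable, and Chernoff's bound gives $e^{-m'/120}$. Both bounds are at most $120/m'$.

Choose the smallest admissible $m \geq 4 \cdot 10^6 \, W H$ for statement~\emph{(i)}, and the smallest admissible $m \geq 120 \ln (10^5 \, W H)$ for statement~\emph{(ii)}. In both cases $m$ is polynomial and $J \leq H$. With probability at least $0.99$, none of the $W$ main blocks has a burst in the first $1000H$ transitions. On this event, at most $m/10$ sub-states of block $w$ differ from $x^t_w$, for all $w$ and $t \leq 1000H$. Indeed, if this holds at time $t$, then by~\eqref{eq:exp} at most $m/200$ nominal next values per block are wrong, and faults add at most $m/20$ errors.

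Now fix $t \in [2H, 1000H]$. The probability that, for some $j \in [J]$, the $j$-th funnel block has a burst on entering period $t - J + j$ is at most $\sum_{m'} 120/m' \leq 160 / 4^7 < 0.01$. If a block is at least $90\%$ correct, then by~\eqref{eq:exp} at most $2\%$ of the nominal values of the next funnel block are wrong. Without a burst, that block is again at least $90\%$ correct. The reward in period $t$ therefore equals $x_1^{t-J} = 1$ with probability at least $0.98$, whatever nature does. Hence
\[
V(s) \;\geq\; 0.98 \, (\gamma^{2H} - \gamma^{1000H}) \;\geq\; 0.98 \, (0.99 - e^{-5}) \;>\; 0.9.
\]

For statement~\emph{(iii)}, use a deterministic polynomial-space machine and $m$ as in statement~\emph{(ii)}. Let $z$ be a fair coin, and let every fault have probability exactly $\delta$. The same estimate shows that the reward equals the machine's answer with probability at least $0.98$ in each period $t \in [2H, 1000H]$. Thus $V(s) > 0.9$ on accepted inputs and $V(s) < 0.1$ on rejected ones.

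\emph{Additive rewards.} Suppose that the instance has $N_1$ sub-states. Add $N_1^2$ irrelevant fair coins, add the last funnel block to every scope, and set $r_n = r$ for all $n$. Declare $z$ and the last funnel block to be the hubs. If $N_1 \leq \eta N$, let $\cU$ consist of the original sub-states. Otherwise $N_1 < 1/\eta$, and we let $\cU = \emptyset$. The class is thus separable with $\kappa(\eta) = \lceil 1/\eta \rceil$, and the values are unchanged.
\qed

\medskip
The proof of Theorem~\ref{thm:lift} uses the \emph{total correlation} $\TC(U) = \sum_n H(U_n) - H(U) \geq 0$ of a random vector $U$, where $H$ now denotes entropy in nats. It equals the smallest Kullback--Leibler divergence from the law of $U$ to a product law. In particular, it does not increase under coordinate-wise maps. If an observation $O$ depends on $U$ only through $U_n$, then the mutual informations satisfy $I(O; U) = I(O; U_n)$, and therefore
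\begin{equation}\label{eq:tc}
\TC(U) - \E [\TC(U \mid O)] = \sum_{m \neq n} I(O; U_m).
\end{equation}

\noindent \textbf{Proof of Theorem~\ref{thm:lift}.}
The lower bound follows from $\cP^\F \subseteq \cP^\LL$. For the upper bound, we proceed in four steps: \emph{(i)} we couple a trajectory $X$ of the factored model with a hidden trajectory $Y$ of the lift, such that $X$ copies the changes of $Y$ after random delays; \emph{(ii)} we bound the growth of an entropy potential; \emph{(iii)} we deduce that $X$ stays close to $Y$; and \emph{(iv)} we compare the rewards.

\emph{Step (i).} Let $\pi$ be an optimal stationary policy under $\cP^\F$. Let $p^\LL(\cdot \mid y, a) \in \cP^\LL(y,a)$ minimize the expectation of the optimal value function under $\cP^\LL$. Set $X_0 = Y_0 = s$ and $a_t = \pi(X_t)$. We maintain a \emph{public history} $\cG_t$, which determines $X_0, \ldots, X_t$, and a hidden \emph{backlog} $W \in \cS$, which is initially zero. Period $t$ has three phases.

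\emph{Arrival.} Draw $Y_{t+1}$ from $p^\LL(\cdot \mid Y_t, a_t)$ with fresh randomness, and set $\xi = Y_{t+1} - Y_t$. Let $\lambda_n$ be the law of $\xi_n$ given $\cG_t$. If $W_n = 0$, replace $W_n$ by $\xi_n$. If $W_n \neq 0$ and $\xi_n \neq 0$, keep $W_n$ and call this change \emph{lost}.

\emph{Service.} For $n = 1, \ldots, N$ in turn, let $\rho_n$ be the law of $W_n$ given all current public information. For $z \neq 0$, put $\mu(z) = \min\{\rho_n(z), \lambda_n(z)\}$, and let $\mu = \sum_{z \neq 0} \mu(z) \leq h$. If $W_n = z \neq 0$, declare a \emph{match} with probability $\mu(z) / \rho_n(z)$; in that case set $\zeta_n = z$ and reset $W_n$ to $0$. If there is no match, draw $\zeta_n$ with fresh randomness, giving probability $(\lambda_n(z) - \mu(z))/(1 - \mu)$ to each $z \neq 0$ and the rest to $0$. A non-zero outcome of this draw is a \emph{miss}. Make $\zeta_n$ and the occurrence of a match public. Whatever has been published before, $\zeta_n$ has law $\lambda_n$. Hence $\zeta$ has the product law $\prod_n \lambda_n$ given $\cG_t$.

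\emph{Correction.} Let $\tilde{\lambda}_n$ be a member of $\cD_n(X_t, a_t)$ closest to $\lambda_n$. Apply a local correction, with fresh public randomness, to turn $\zeta$ into $\tilde{\zeta}$ with law $\prod_n \tilde{\lambda}_n$, and set $X_{t+1} = X_t + \tilde{\zeta}$. Given $\cG_t$, the law of $X_{t+1}$ then lies in $\cP^\F(X_t, a_t)$. The law $\lambda_n$ is an average of members of the sets $\cD_n(Y_t, a_t)$, and $\cD_n(X_t, a_t)$ is convex. The influence bound thus gives
\begin{equation}\label{eq:corr}
\E \lVert \tilde{\zeta} - \zeta \rVert_0 \;\leq\; \E \sum_n \mathrm{dist} \big( \cD_n(Y_t, a_t), \cD_n(X_t, a_t) \big) \;\leq\; \beta h \, \E \lVert X_t - Y_t \rVert_0.
\end{equation}

\emph{Step (ii).} For $u \geq 0$ and $\lambda \in [0,h]$, define
\[
\varphi(u) = (u + h) \ln (1 + u/h) - u \qquad \text{and} \qquad \varphi_\lambda(u) = \varphi \big( (u - \lambda)_+ \big).
\]
The function $\varphi$ is convex and increasing, with $\varphi(0) = \varphi'(0) = 0$. Since $\varphi_\lambda''(u) = 1/(u - \lambda + h) \leq 1/u$ for $u > \lambda$, the function $u \ln u - \varphi_\lambda(u)$ is convex. At any moment, let $\rho_m$ be the law of $W_m$ given the public information, and compute $\TC(W)$ under the same conditioning. Define
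\[
\Psi = \TC(W) + \sum_{m \in [N]} \sum_{z \neq 0} \varphi_{\lambda(m,z)} (\rho_m(z)),
\]
where $\lambda(m,z) = \lambda_m(z)$ from the arrival phase until $m$ is served, and $\lambda(m,z) = 0$ at all other times.

In the arrival phase, each $\rho_m(z)$, $z \neq 0$, grows by at most $\lambda_m(z)$, so the double sum does not increase. To bound the total correlation, let $\nu_n$ put mass $1 - h$ on $0$ and spread mass $h$ evenly over the other increments; we may assume that $|\cS_n| \geq 2$. By the definition of $\cP^\LL$, the law of $\xi_n$ given $\cG_t$, the old backlog and $\xi_1, \ldots, \xi_{n-1}$ puts mass at most $h$ on non-zero increments. Its divergence from $\nu_n$ is therefore at most $h \ln d - \ln(1-h) \leq h (\ln d + 2)$. By the chain rule, the law of $(W, \xi)$ has divergence at most $\TC(W) + N h (\ln d + 2)$ from the product law $\prod_n (\rho_n \times \nu_n)$. The new backlog is a coordinate-wise function of $(W, \xi)$. Hence $\Psi$ grows by at most $N h (\ln d + 2)$.

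Now consider the service of $n$. Let $O$ be the matched value, with $O = 0$ if there is no match. It depends on $W$ only through $W_n$. For $m \neq n$, the updated law $\rho'_m$ has mean $\rho_m$, and Jensen's inequality gives
\[
I(O; W_m) = \sum_z \E \big[ \rho'_m(z) \ln \rho'_m(z) - \rho_m(z) \ln \rho_m(z) \big] \geq \sum_{z \neq 0} \E \big[ \varphi_{\lambda(m,z)}(\rho'_m(z)) - \varphi_{\lambda(m,z)}(\rho_m(z)) \big].
\]
By~\eqref{eq:tc}, the expected decrease of the total correlation thus pays for the expected increase of all terms with $m \neq n$. Resetting $W_n$ does not increase the total correlation.

The term of $n$ itself equals $\sum_{z \neq 0} \varphi(u_z)$ before the service, where $u_z = (\rho_n(z) - \lambda_n(z))_+$. After a match it is zero. Without a match, $W_n = z$ has conditional probability $u_z / (1 - \mu)$. The derivative of $y \mapsto y \, \varphi(u/y)$ is $h \ln(1 + u/(hy)) - u/y \geq -u/y$, so
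\[
(1 - \mu) \, \varphi \Big( \frac{u_z}{1 - \mu} \Big) - \varphi(u_z) \;\leq\; \frac{\mu \, u_z}{1 - \mu} \;\leq\; 2 h u_z.
\]
Each service therefore increases $\Psi$ by at most $2h$ in expectation. Misses and corrections use independent randomness and do not affect $\Psi$. As $\Psi = 0$ initially, we have $\E \Psi \leq t N h (\ln d + 4)$ after $t$ periods.

\emph{Step (iii).} Let $b_t = \E \lVert W \rVert_0 / N$ after $t$ periods. Since $\TC \geq 0$, Jensen's inequality yields
\[
h t (\ln d + 4) \;\geq\; d \, \varphi(b_t / d) \;\geq\; b_t \ln \frac{b_t}{e d h}.
\]
If $b_t \geq e d \sqrt{h}$, the right-hand side is at least $\frac{1}{2} b_t \ln(1/h)$. Otherwise $b_t \leq 2d / \ln(1/h)$, because $\sqrt{h} \ln(1/h) \leq 2/e$. In both cases,
\[
b_t \;\leq\; \bar{b}_t := \frac{10 \, d \, (1 + h t)}{\ln (1/h)}.
\]
Consider the first $t$ periods, and write $\xi^u$ and $\zeta^u$ for the increments in period $u$. Each non-zero $\xi^u_n$ is lost, matched, or still in the backlog. Each non-zero $\zeta^u_n$ is a match or a miss. The two totals have equal expectations, so the expected number of misses equals the expected number of losses plus $N b_t$. The expected number of losses is at most $N h \sum_{u < t} b_u \leq N h t \, \bar{b}_t$. Coordinate $n$ of $\sum_{u < t} (\xi^u - \zeta^u)$ vanishes unless $n$ has had a loss or a miss, or has a backlog. Together with~\eqref{eq:corr}, this shows that $\varepsilon_t = \E \lVert X_t - Y_t \rVert_0 / N$ satisfies
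\[
\varepsilon_t \;\leq\; 2 (1 + ht) \, \bar{b}_t + \beta h \sum_{u < t} \varepsilon_u.
\]
The discrete Gronwall inequality gives $\varepsilon_t \leq 20 \, d \, e^{(\beta + 2) h t} / \ln(1/h)$.

\emph{Step (iv).} Along $X$, the actions are optimal and the transitions are feasible for $\cP^\F$. Summing the Bellman inequalities gives $V^\F(s) \leq (1-\gamma) \sum_t \gamma^t \, \E \, r(X_t, a_t)$. Along $Y$, the transition law given the entire public and hidden past is nature's optimal response to $a_t$ under $\cP^\LL$. Hence $V^\LL(s) \geq (1-\gamma) \sum_t \gamma^t \, \E \, r(Y_t, a_t)$. The expected rewards in period $t$ differ by at most $\min\{1, \beta \varepsilon_t\}$. The periods $t > \tau / h$ have total weight at most $\gamma^{\tau/h} \leq e^{-\tau/\Lambda}$, and the bound on $\varepsilon_t$ covers the remaining periods.
\qed

\end{document}
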